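\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}

\begin{document}

\title{An Elementary Proof of the Gateaux Derivative Formula for the
Influence Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The influence function of a semiparametric estimator can be found by
differentiating the probability limit of the estimator along a smooth
contamination and then shrinking the contamination to a point. Ichimura and
Newey justified this calculation using local asymptotic normality,
contiguity, and a central limit theorem for triangular arrays. We prove their
theorem at full strength from the Chebyshev and Cauchy--Schwarz inequalities.
The idea is to make the contamination a large multiple of $1/\sqrt{n}$, so
that sampling error only has to be bounded and no limit distribution has to
be computed. The argument also shows how far the local regularity hypothesis
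can be weakened.
\end{abstract}

\section{Introduction}

An estimator built on a nonparametric first step often behaves in large
samples like the sample mean of one function of the data, its influence
function. That function determines the asymptotic variance. It is also the
main input to the policy effects of Firpo, Fortin, and Lemieux (2009), the
sensitivity measures of Andrews, Gentzkow, and Shapiro (2017), and the
debiased estimators of Chernozhukov et al.\ (2018).

Von Mises (1947) and Hampel (1974) obtained influence functions by
differentiating a functional in the direction of a point mass. A functional
of a density may be undefined in that direction. Newey (1994) worked instead
with derivatives of the probability limit of the estimator along parametric
paths. Ichimura and Newey (2015, 2022) showed that one can differentiate in a
smooth direction and afterwards let that direction approach a point mass. The
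result that validates their method is Theorem A2 in the April 2021 revision
of their paper, which extends the derivative formula in Theorem 1 of the 2015
version. The purpose of this paper is to give a simpler proof of it.

The earlier proofs that we know of compute the limit distribution of the
estimator under local alternatives. Ichimura and Newey show that the root
density is mean square differentiable, deduce contiguity from local
asymptotic normality, verify a Lindeberg condition, compare two normal
limits, and finish with a subsequence construction from Van der Vaart (1991).
Van der Vaart (1991, Theorem 2.1) had shown for general paths that regular
estimability implies differentiability, also by way of local asymptotic
normality. Newey (1990) characterized the regular asymptotically linear
estimators of a differentiable parameter by the derivative formula. Graham
and Rotnitzky (2026) recently used Le Cam's third lemma to show that
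asymptotically linear estimators are locally biased when differentiability
fails.

A limit distribution is needed in these arguments because a perturbation of
size $1/\sqrt{n}$ moves the estimator by about as much as sampling error
does. We use a perturbation of size $t/\sqrt{n}$ with $t$ large. The movement
grows with $t$ and the sampling error does not, so a crude bound on the
sampling error is enough. The proof then comes down to three probability
bounds and the triangle inequality.

The individual tools are familiar. Changing measure by the Cauchy--Schwarz
inequality and the second moment of a likelihood ratio is the device of
Chapman and Robbins (1951). Brown and Low (1996) and Duchi and Ruan (2018)
applied it to superefficiency. Matching the sample size to the distance
between two distributions links estimation accuracy to smoothness of a
functional in Donoho and Liu (1991) and Van der Vaart (1991). Our starting
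identity is the decomposition used by Ichimura and Newey. What we have not
found in earlier work is the use of large $t$ to get the exact derivative
from probability bounds alone.

The paper thus provides i) a proof of the Ichimura--Newey theorem that needs
no likelihood expansion, contiguity lemma, or central limit theorem; and ii)
a necessary and sufficient condition for the derivative formula that does not
mention a limit distribution. Section 2 describes the setting. Section 3
states and proves the theorem. Section 4 gives the weaker condition and the
converse, and Section 5 concludes. The Appendix checks the assumptions for
kernel deviations.

\section{The Influence Function and the Gateaux Derivative}

Let $W_{1},\ldots ,W_{n}$ be i.i.d.\ in $\mathbb{R}^{r}$ with CDF $F_{0}$,
and write $E$ for expectation under $F_{0}$. Let $\hat{\theta}$ be a vector
valued estimator, $\theta (F)$ its probability limit when the data have CDF
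$F$, and $\theta _{0}=\theta (F_{0})$. The estimator is \textit{asymptotically
linear} with influence function $\psi $ if $E[\psi (W)]=0$,
$\sigma ^{2}:=E[\Vert \psi (W)\Vert ^{2}]<\infty $, and
\begin{equation}
\hat{\theta}=\theta _{0}+\bar{\psi}+\hat{R},\qquad
\bar{\psi}=\frac{1}{n}\sum_{i=1}^{n}\psi (W_{i}),\qquad
\sqrt{n}\hat{R}\overset{p}{\longrightarrow }0\text{ under }F_{0}.
\label{lin}
\end{equation}

For a bounded function $\delta $ with $E[\delta (W)]=1$, define a deviation
and a path by
\begin{equation}
H(\tilde{w})=E[1(W\leq \tilde{w})\delta (W)],\qquad
F_{\tau }=(1-\tau )F_{0}+\tau H.  \label{path}
\end{equation}
Put $S=\delta -1$ and take $B>0$ with $|S|\leq B$. Then $E[S(W)]=0$, and
$F_{\tau }$ has density $1+\tau S$ with respect to $F_{0}$. For
$0\leq \tau \leq 1/B$ this density lies between $0$ and $2$, so $F_{\tau }$
is a CDF even if $\delta $ takes negative values. Throughout, $\tau $ ranges
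over an interval $[0,\bar{\tau}]$, with $0<\bar{\tau}\leq 1/B$, on which
$\theta _{\tau }:=\theta (F_{\tau })$ is defined. We write $P_{\tau }$ and
$E_{\tau }$ for probability and expectation when the sample is i.i.d.\
$F_{\tau }$.

The Gateaux derivative formula is
\begin{equation}
\frac{d\theta (F_{\tau })}{d\tau }=\int \psi (\tilde{w})H(d\tilde{w}),
\label{deriv}
\end{equation}
where, as in Ichimura and Newey, the derivative is taken at zero from the
right. Negative values of $\tau $ give the path generated by $2-\delta $, so
two-sided statements follow by applying our results to both $\delta $ and
$2-\delta $. To recover $\psi (w)$, one applies equation (\ref{deriv}) to
functions $\delta _{w}^{j}$, $j=1,2,\ldots $, that concentrate at $w$. We
denote the corresponding deviations and paths by $H_{w}^{j}$ and
$F_{\tau }^{j}$.

\section{Validity of the Derivative Formula}

The hypotheses are those of Ichimura and Newey, except that we do not need to
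exclude constant $\delta _{w}^{j}$.

\bigskip

\textsc{Definition 1:} \textit{The estimator $\hat{\theta}$ is locally
regular for $F_{\tau }$ if there is one random vector $Y$ such that
$\sqrt{n}(\hat{\theta}-\theta _{\tau _{n}})\overset{d}{\longrightarrow }Y$
under $P_{\tau _{n}}$ for every sequence $\tau _{n}=O(1/\sqrt{n})$.}

\bigskip

\textsc{Assumption 1:} \textit{$F_{0}$ has a pdf $f_{0}$ with respect to a
measure $\mu $, and each $\delta _{w}^{j}$ is bounded with
$E[\delta _{w}^{j}(W)]=1$.}

\bigskip

Call a function $a$ \textit{$\mu $ almost surely continuous at $w$} if for
each $\varepsilon >0$ the inequality $|a(\tilde{w})-a(w)|<\varepsilon $ holds
for $\mu $ almost all $\tilde{w}$ in some neighborhood of $w$.

\bigskip

\textsc{Assumption 2:} \textit{$E[a(W)\delta _{w}^{j}(W)]\longrightarrow
a(w)$ as $j\longrightarrow \infty $ for every $a$ that is $\mu $ almost
surely continuous at $w$ and has $E[a(W)^{2}]<\infty $.}

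\bigskip

\textsc{Theorem 1} (Ichimura and Newey): \textit{Let Assumptions 1 and 2
hold. Suppose that $\hat{\theta}$ is asymptotically linear with influence
function $\psi $, that $\hat{\theta}$ is locally regular for each path
$F_{\tau }^{j}$, and that $\psi $ is $\mu $ almost surely continuous at $w$.
Then $d\theta (F_{\tau }^{j})/d\tau $ exists for every $j$, and}
\begin{equation*}
\frac{d\theta (F_{\tau }^{j})}{d\tau }=\int \psi (\tilde{w})H_{w}^{j}
(d\tilde{w}),\qquad \lim_{j\longrightarrow \infty }
\frac{d\theta (F_{\tau }^{j})}{d\tau }=\psi (w).
\end{equation*}

\bigskip

\textsc{Proof:} Fix $j$, drop the indices $j$ and $w$, and let
$m=\int \psi \,dH=E[\psi (W)\delta (W)]$. By equation (\ref{lin}), for every
$n$ and every sample,
\begin{equation}
\theta _{\tau }-\theta _{0}-\tau m=(\theta _{\tau }-\hat{\theta})
+(\bar{\psi}-\tau m)+\hat{R}.  \label{split}
\end{equation}
The left side is not random, so it is enough to find one sample for which all
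three terms on the right are small. Choose $M>0$ with
$\Pr (\Vert Y\Vert \geq M)<1/3$ and $2\sigma ^{2}/M^{2}<1/3$, and then fix any
$t>0$. We claim that for all large $n$ and all $\tau \in [0,t/\sqrt{n}]$,
each term has $P_{\tau }$ probability less than $1/3$ of having norm at least
$M/\sqrt{n}$.

\textit{First term.} For any sequence $\tau _{n}\in [0,t/\sqrt{n}]$, local
regularity and closedness of $\{y:\Vert y\Vert \geq M\}$ give
\begin{equation}
\limsup_{n\longrightarrow \infty }P_{\tau _{n}}(\sqrt{n}\Vert \hat{\theta}
-\theta _{\tau _{n}}\Vert \geq M)\leq \Pr (\Vert Y\Vert \geq M)<1/3.
\label{first}
\end{equation}
If the claim failed for infinitely many $n$, taking $\tau _{n}$ to be an
offending value for those $n$, and zero otherwise, would contradict this.

\textit{Second term.} Since $F_{\tau }$ has density $1+\tau S\leq 2$, we have
$E_{\tau }[\psi (W)]=\tau m$ and
$E_{\tau }[\Vert \psi (W)\Vert ^{2}]\leq 2\sigma ^{2}$. By Chebyshev's
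inequality,
\begin{equation}
P_{\tau }(\sqrt{n}\Vert \bar{\psi}-\tau m\Vert \geq M)\leq
2\sigma ^{2}/M^{2}<1/3.  \label{second}
\end{equation}

\textit{Third term.} The likelihood ratio
$L=\prod_{i=1}^{n}[1+\tau S(W_{i})]$ has
$E[L^{2}]=(1+\tau ^{2}E[S(W)^{2}])^{n}\leq e^{t^{2}B^{2}}$. By the
Cauchy--Schwarz inequality, for any event $A$,
\begin{equation}
P_{\tau }(A)^{2}=(E[1_{A}L])^{2}\leq e^{t^{2}B^{2}}P_{0}(A).  \label{third}
\end{equation}
For $A=\{\sqrt{n}\Vert \hat{R}\Vert \geq M\}$ the right side is free of
$\tau $ and tends to zero by equation (\ref{lin}). This proves the claim.

Three events of probability less than $1/3$ cannot cover the sample space.
Evaluating equation (\ref{split}) at a sample outside all three gives
\begin{equation}
\Vert \theta _{\tau }-\theta _{0}-\tau m\Vert \leq 3M/\sqrt{n}\quad
\text{for all large }n\text{ and all }\tau \in [0,t/\sqrt{n}].  \label{bound}
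\end{equation}
Given a small $\tau >0$, use this with $n=\lfloor t^{2}/\tau ^{2}\rfloor $.
Then $\tau \leq t/\sqrt{n}$, while $n\longrightarrow \infty $ and
$\tau \sqrt{n}\longrightarrow t$ as $\tau \downarrow 0$. Therefore
\begin{equation*}
\limsup_{\tau \downarrow 0}\left\Vert \frac{\theta _{\tau }-\theta _{0}}
{\tau }-m\right\Vert \leq \frac{3M}{t}.
\end{equation*}
Because $M$ was chosen before $t$, we may let $t\longrightarrow \infty $. The
derivative therefore exists and equals $m=E[\psi (W)\delta _{w}^{j}(W)]$. Its
limit in $j$ is $\psi (w)$, by Assumption 2 applied to each component of
$\psi $. \ $Q.E.D.$

\bigskip

Besides the two named inequalities, the proof uses only the portmanteau
inequality in equation (\ref{first}): if
$Y_{n}\overset{d}{\longrightarrow }Y$ and $C$ is closed, then
$\limsup \Pr (Y_{n}\in C)\leq \Pr (Y\in C)$ (Van der Vaart, 1998, Lemma 2.2).
The distribution of $Y$ is never identified. The only cost of a large $t$ is
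the factor $e^{t^{2}B^{2}}$ in equation (\ref{third}). That factor is
harmless because it multiplies a probability that tends to zero while $t$ is
held fixed.

\section{The Role of Local Regularity}

Theorem 1 is now proved. In this Section we use the same bounds to find
exactly what it requires of the estimator. We fix one path as in equation
(\ref{path}), maintain asymptotic linearity, and keep the notation
$m=\int \psi \,dH$.

\subsection{A Weaker Condition}

Local regularity entered only through the first term in equation
(\ref{split}). Suppose instead that there are $p>0$ and a function $M(t)$,
with $M(t)/t\longrightarrow 0$ as $t\longrightarrow \infty $, such that for
every $t>0$
\begin{equation}
\liminf_{n\longrightarrow \infty }\ \inf_{0\leq \tau \leq t/\sqrt{n}}
P_{\tau }\left( \sqrt{n}\Vert \hat{\theta}-\theta _{\tau }\Vert <M(t)\right)
\geq p.  \label{weak}
\end{equation}
The proof of Theorem 1 shows that local regularity implies this condition,
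with $p=2/3$ and $M(t)$ constant.

Choose $M_{0}>0$ with $2\sigma ^{2}/M_{0}^{2}\leq p/2$. By the arguments for
equations (\ref{second}) and (\ref{third}), the last two terms in equation
(\ref{split}) both have norm below $M_{0}/\sqrt{n}$ with probability at least
$1-p/2-o(1)$, uniformly in $\tau \leq t/\sqrt{n}$. For large $n$ this event
must intersect the one in equation (\ref{weak}). Hence equation (\ref{bound})
holds with $M(t)+2M_{0}$ in place of $3M$. Since
$[M(t)+2M_{0}]/t\longrightarrow 0$, the derivative formula (\ref{deriv})
follows as before.

\subsection{The Converse}

Ichimura and Newey (2015, Theorem 1) also showed that the derivative formula
implies local regularity. That conclusion asserts a limit distribution, so a
central limit theorem is needed, but the i.i.d.\ version suffices. Assume
equation (\ref{deriv}) and let $\tau =\tau _{n}=O(1/\sqrt{n})$. The left side
of equation (\ref{split}) is then $o(1/\sqrt{n})$, and equation (\ref{third})
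gives $\sqrt{n}\hat{R}=o_{p}(1)$ under $P_{\tau }$. Thus, under $P_{\tau }$,
\begin{equation*}
\sqrt{n}(\hat{\theta}-\theta _{\tau })=\sqrt{n}(\bar{\psi}-\tau m)+o_{p}(1).
\end{equation*}

Now $1+\tau S=(1-B\tau )+B\tau (1+S/B)$, and $1+S/B$ is a density with
respect to $F_{0}$ that is bounded by $2$. So a sample
$W_{1}^{\prime },\ldots ,W_{n}^{\prime }$ from $F_{\tau }$ can be generated
by drawing $W_{1},\ldots ,W_{n}$ from $F_{0}$ and independently replacing
each $W_{i}$, with probability $B\tau $, by a fresh draw from that density.
The differences $\psi (W_{i}^{\prime })-\psi (W_{i})$ are i.i.d.\ with mean
$\tau m$ and expected squared norm at most
$B\tau (4\sigma ^{2}+2\sigma ^{2})$. It follows that
\begin{equation*}
\frac{1}{\sqrt{n}}\sum_{i=1}^{n}[\psi (W_{i}^{\prime })-\tau m]
-\frac{1}{\sqrt{n}}\sum_{i=1}^{n}\psi (W_{i})
\end{equation*}
has expected squared norm at most $6B\tau \sigma ^{2}\longrightarrow 0$. The
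second sum converges in distribution to $N(0,V)$, where
$V=E[\psi (W)\psi (W)^{T}]$. Hence so does the first, and so does
$\sqrt{n}(\hat{\theta}-\theta _{\tau })$ under $P_{\tau }$. Together with
Section 4.1 this proves the following result.

\bigskip

\textsc{Proposition 1:} \textit{If $\hat{\theta}$ is asymptotically linear
and $\delta $ is bounded with $E[\delta (W)]=1$, the following are
equivalent: i) $\hat{\theta}$ is locally regular for $F_{\tau }$; ii)
equation (\ref{weak}) holds for some $p>0$ and $M(t)=o(t)$; iii)
$d\theta (F_{\tau })/d\tau $ exists and satisfies equation (\ref{deriv}). In
that case $Y$ has distribution $N(0,V)$.}

\bigskip

The rate $o(t)$ in ii) cannot be relaxed to $O(t)$, as the classical
superefficient estimator shows.

\bigskip

\textsc{Example 1:} \textit{Hodges' Estimator.} Let $W$ be a scalar with mean
zero and finite positive variance under $F_{0}$. Let
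$\hat{\theta}=\bar{W}1(|\bar{W}|>n^{-1/4})$, where $\bar{W}$ is the sample
mean, and choose $\delta $ with $c=E[W\delta (W)]\neq 0$. Here
$\theta _{\tau }=\tau c$. Also $P_{0}(\hat{\theta}=0)\longrightarrow 1$, so
$\hat{\theta}$ is asymptotically linear with $\psi =0$, and equation
(\ref{deriv}) fails. By equation (\ref{third}),
$P_{\tau }(\hat{\theta}=0)\longrightarrow 1$ uniformly in
$\tau \leq t/\sqrt{n}$. Therefore equation (\ref{weak}) holds with $p=1$ and
$M(t)=|c|t+1$.

\section{Extensions and Conclusions}

The proof of Theorem 1 makes little use of the mixture form of the path.
Suppose that $F_{\tau }$ has density $1+\tau S_{\tau }$ with respect to
$F_{0}$, where the $S_{\tau }$ are uniformly bounded. The same argument, with
$m_{\tau }=E[\psi (W)S_{\tau }(W)]$ in place of $m$, gives
$(\theta _{\tau }-\theta _{0})/\tau -m_{\tau }\longrightarrow 0$. This covers
exponential tilts by a bounded function. The argument does rely on asymptotic
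linearity and on the second moment of the likelihood ratio, so it does not
replace the more general theorem of Van der Vaart (1991).

For the paths used to calculate influence functions, the derivative formula
needs no distribution theory. It holds because the effect of a contamination
grows in proportion to its size, while the sampling error of a locally
regular estimator stays bounded.

\bigskip

\begin{center}
\textsc{Appendix: Deviations that approach a point mass}
\end{center}

This Appendix records the construction that Ichimura and Newey use to satisfy
Assumptions 1 and 2. It plays no part in the proof of Theorem 1.

\bigskip

\textsc{Lemma A1:} \textit{Suppose that $F_{0}$ has pdf $f_{0}$ with respect
to $\mu $, and that $f_{0}$ is bounded away from zero on a neighborhood $N$
of $w$. Let $g^{j}$ be bounded pdfs with respect to $\mu $ that vanish
outside balls $N_{j}\subseteq N$ centered at $w$, with radii tending to zero.
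Then Assumptions 1 and 2 hold for $\delta _{w}^{j}$ equal to $g^{j}/f_{0}$ on
$N$ and zero elsewhere.}

\bigskip

\textsc{Proof:} Each $\delta _{w}^{j}$ is bounded, and
$E[\delta _{w}^{j}(W)]=\int g^{j}d\mu =1$. For $a$ as in Assumption 2 and any
$\varepsilon >0$, once $j$ is large we have $|a-a(w)|<\varepsilon $ at $\mu $
almost every point of $N_{j}$. Then
$|E[a(W)\delta _{w}^{j}(W)]-a(w)|\leq \int |a-a(w)|g^{j}d\mu \leq
\varepsilon $. \ $Q.E.D.$

\bigskip

In particular, let $\mu $ be Lebesgue measure and
$g^{j}(\tilde{w})=h_{j}^{-r}K((\tilde{w}-w)/h_{j})$, where
$h_{j}\longrightarrow 0$ and $K$ is a bounded pdf with bounded support. Then
Theorem 1 and Proposition 1 give both parts of Theorem 1 of Ichimura and
Newey (2015).

\bigskip

\begin{center}
\textsc{References}
\end{center}

Andrews, I., M. Gentzkow, and J.M. Shapiro (2017): ``Measuring the
Sensitivity of Parameter Estimates to Estimation Moments,''
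\textit{Quarterly Journal of Economics} 132, 1553--1592.

Brown, L.D. and M.G. Low (1996): ``A Constrained Risk Inequality with
Applications to Nonparametric Functional Estimation,'' \textit{Annals of
Statistics} 24, 2524--2535.

Chapman, D.G. and H. Robbins (1951): ``Minimum Variance Estimation Without
Regularity Assumptions,'' \textit{Annals of Mathematical Statistics} 22,
581--586.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey,
and J. Robins (2018): ``Double/Debiased Machine Learning for Treatment and
Structural Parameters,'' \textit{Econometrics Journal} 21, C1--C68.

Donoho, D.L. and R.C. Liu (1991): ``Geometrizing Rates of Convergence, II,''
\textit{Annals of Statistics} 19, 633--667.

Duchi, J.C. and F. Ruan (2018): ``A Constrained Risk Inequality for General
Losses,'' arXiv:1804.08116.

Firpo, S., N.M. Fortin, and T. Lemieux (2009): ``Unconditional Quantile
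Regressions,'' \textit{Econometrica} 77, 953--973.

Graham, E. and A. Rotnitzky (2026): ``On Local Inference for Functionals of
Ill-Posed Inverse Problems,'' arXiv:2610.19350.

Hampel, F.R. (1974): ``The Influence Curve and Its Role in Robust
Estimation,'' \textit{Journal of the American Statistical Association} 69,
383--393.

Ichimura, H. and W.K. Newey (2015): ``The Influence Function of
Semiparametric Estimators,'' arXiv:1508.01378, first version; revised April
2021.

Ichimura, H. and W.K. Newey (2022): ``The Influence Function of
Semiparametric Estimators,'' \textit{Quantitative Economics} 13, 29--61, and
Supplement.

Newey, W.K. (1990): ``Semiparametric Efficiency Bounds,'' \textit{Journal of
Applied Econometrics} 5, 99--135.

Newey, W.K. (1994): ``The Asymptotic Variance of Semiparametric
Estimators,'' \textit{Econometrica} 62, 1349--1382.

Van der Vaart, A.W. (1991): ``On Differentiable Functionals,''
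\textit{Annals of Statistics} 19, 178--204.

Van der Vaart, A.W. (1998): \textit{Asymptotic Statistics}, Cambridge:
Cambridge University Press.

Von Mises, R. (1947): ``On the Asymptotic Distribution of Differentiable
Statistical Functions,'' \textit{Annals of Mathematical Statistics} 18,
309--348.

\end{document}
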